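# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A NONSMOOTH TRUST REGION ALGORITHM ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper gives a short, self-contained proof of the theorem of Grohs and Hosseini that every accumulation point of their nonsmooth Riemannian trust region algorithm is critical with respect to the model. As in the original theorem, the manifold is complete, the model is subhomogeneous with a one-sided error estimate that is uniform on compact sets, its criticality measure is lower semicontinuous, and the model Hessians are bounded. The radius parameters have their usual ranges. The key observation is that the objective still decreases along the iterates after adding a small multiple of the truncated distance to a noncritical point. This replaces the index sets, series and induction of the original proof. The objective need only be continuous, and its sublevel sets may be unbounded.

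*Key words and phrases.* Trust region method, global convergence, nonsmooth optimization, Riemannian manifolds.

*AMS Subject Classifications:* 49J52, 65K05, 58C05.

## 1. INTRODUCTION

Geometric medians, total variation denoising of directional data and minimax eigenvalue problems all lead to problems of the form

$$\min_{x\in M} f(x),$$

where $M$ is a Riemannian manifold and $f$ is not differentiable. A trust region method approximately minimizes a model of $f$ over a ball in the current tangent space. It accepts the step if $f$ decreases by more than a fixed fraction of the predicted amount, and otherwise shrinks the ball. In the nonsmooth case, a function $\Phi:TM\to\mathbb R$ takes the place of the derivative in the model.

Grohs and Hosseini [10, Theorem 3.6] gave conditions on $\Phi$ under which every accumulation point of this method is critical. Near a noncritical point, each accepted step lowers $f$ in proportion to the radius. The difficulty is that the iterates might leave a neighborhood of this point and return with ever smaller radii. We show that a single monotone function rules this out.

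**Previous Work.** The algorithm of [10] combines the nonsmooth Euclidean method of Qi and Sun [14] with the Riemannian framework of [1]; see also [8]. The proof in [10] follows [14] and relies on three auxiliary lemmas. It divides the accepted steps into two classes, derives a convergent series for each, and confines the iterates to a ball by induction.

The textbook proof for smooth functions has two stages; see [6, Section 6.4] and [12, Section 4.2]. It first shows that the gradients cannot stay away from zero. It then sums the decrease in $f$ between a given iterate and the first exit from a suitable region. The recent analysis [15] also appeals to this argument for the second stage. Manns [11] treats lower semicontinuous criticality measures on metric spaces by means of subsequences and case distinctions.

Exit times can be avoided by changing the algorithm. In [5] the radius is reset above a fixed threshold after every accepted step, and in [7] it is tied to the gradient norm. Those arguments depend on features that the algorithm of [10] does not have.

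**Contributions.** We prove the theorem of [10] for the unchanged algorithm, under Assumptions 3.1 and 3.2 below. If $\bar x$ is a noncritical accumulation point, then for small $a,\rho>0$ both

$$f\qquad\text{and}\qquad f+a\min\{\operatorname{dist}(\cdot,\bar x),\rho\}$$

are nonincreasing along the entire sequence. Both tend to $f(\bar x)$, and subtracting gives $x_k\to\bar x$. One more inequality shows that the radii tend to zero, which the acceptance test does not allow. The proof needs no exit times, series or induction on the iterates. It also does not distinguish between finitely and infinitely many accepted steps.

The plan of proving $x_k\to\bar x$ and then contradicting the radius update is that of [10, 14]. Lemma 3.4 is a local form of the usual Cauchy decrease estimate. Adding a multiple of the distance to the objective is familiar from Ekeland's principle [9], and bounding step lengths by decrease in value underlies capture arguments such as [2]. Step 2 of the proof is a one-step version of Powell's comparison between all radii and those of the accepted steps [13]. Our contribution is the use of the truncated penalty to remove the bookkeeping, which we have not seen in earlier trust region proofs.

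## 2. PRELIMINARIES

Let $M$ be a connected, complete, finite-dimensional Riemannian manifold with distance $\operatorname{dist}$, and write $B(x,\rho)$ for its open balls. By the Hopf–Rinow theorem, $\exp_x$ is defined on all of $T_xM$, and closed bounded subsets of $M$ are compact. The curve $t\mapsto\exp_x(td)$, $0\le t\le1$, has length $\|d\|$, so

$$\operatorname{dist}(x,\exp_x(d))\le\|d\|. \tag{2.1}$$

No other geometry is needed.

## 3. THE TRUST REGION METHOD AND ITS CONVERGENCE

Let $f:M\to\mathbb R$ be continuous, for example locally Lipschitz, and let $\Phi:TM\to\mathbb R$. Given an iterate $x_k$ and a symmetric operator $B_k$ on $T_{x_k}M$, the model is

$$Q_k(d)=f(x_k)+\Phi(x_k,d)+\tfrac12\langle B_kd,d\rangle,\qquad d\in T_{x_k}M.$$

---

**Algorithm 1** (Grohs and Hosseini [10])

**Parameters:** $0<\delta_1<\delta_0$, $\;0<c_0\le1$, $\;0<c_2<c_1<1$, $\;0<c_3<1\le c_4$.

**Input:** $x_1\in M$. For $k=1,2,\dots$:

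1. Choose $\bar d_k\in T_{x_k}M$ with $\|\bar d_k\|\le\delta_k$ whose predicted decrease $p_k:=f(x_k)-Q_k(\bar d_k)$ satisfies
$$p_k\ge c_0\,[f(x_k)-Q_k(d)]\quad\text{for all } d\in T_{x_k}M \text{ with }\|d\|\le\delta_k. \tag{3.1}$$

2. If $p_k=0$, stop. Otherwise set
$$r_k=\frac{f(x_k)-f(\exp_{x_k}(\bar d_k))}{p_k}.$$

3. If $r_k\le c_2$, *reject* the step: $x_{k+1}=x_k$ and $\delta_{k+1}=c_3\delta_k$.

4. If $r_k>c_2$, *accept* the step: $x_{k+1}=\exp_{x_k}(\bar d_k)$. Put $\delta_{k+1}=\delta_k$ if $r_k\le c_1$, and $\delta_{k+1}=\min\{c_4\delta_k,\delta_0\}$ otherwise.

---

**Remark 3.1.** *Two conventions of [10] are made explicit here. First, its parameter list omits the customary restriction $c_3<1\le c_4$, without which the theorem fails (Section 4.2). Second, it stops when $\bar d_k=0$. The test $p_k=0$ includes that case and also covers the remaining cases in which $r_k$ is undefined.*

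**Definition 3.2.** *For $\delta>0$ let*

$$\psi(x,\delta)=\sup\{-\Phi(x,d):d\in T_xM,\ \|d\|\le\delta\}.$$

*A point $x$ is critical (with respect to $\Phi$) if $\psi(x,\delta)=0$ for some $\delta>0$.*

### 3.1. Convergence Conditions

The hypotheses on $\Phi$ are those of [10, Assumption 3.1], with the uniformity of the remainder written out.

**Assumption 3.1.**

- (a) *$\Phi(x,0_x)=0$ for all $x\in M$.*
- (b) *$\Phi(x,\alpha d)\le\alpha\Phi(x,d)$ for all $(x,d)\in TM$ and $0\le\alpha\le1$.*
- (c) *$\Phi(x,\cdot)$ is lower semicontinuous for each $x\in M$.*
- (d) *For every compact $K\subset M$ and every $\eta>0$ there is $\sigma>0$ such that*
$$f(\exp_x(d))-f(x)\le\Phi(x,d)+\eta\|d\|\quad\text{whenever }x\in K,\ \|d\|\le\sigma.$$
- (e) *There is $\delta_*>0$ such that $\psi(\cdot,\delta)$ is lower semicontinuous for $0<\delta<\delta_*$.*

**Assumption 3.2.** *There is $C>0$ with $\|B_k\|\le C$ for all $k$.*

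Condition (c) serves only to ensure that $Q_k$ has a minimizer on the trust region, so that (3.1) can be met. Condition (a) gives $\psi\ge0$ and, on taking $d=0$ in (3.1), $p_k\ge0$. Hence $f(x_k)$ is nonincreasing. The radii satisfy $0<\delta_k\le\delta_0$, and

$$\delta_k\le\delta_{k+1}\le c_4\delta_k\quad\text{if step $k$ is accepted.} \tag{3.2}$$

**Theorem 3.3.** *Let $f$ be continuous, and let Assumptions 3.1 and 3.2 hold. If Algorithm 1 stops, its last iterate is critical. Otherwise, every accumulation point of $\{x_k\}$ is critical.*

This contains [10, Theorem 3.6], which also requires $f$ to be locally Lipschitz and $\{x:f(x)\le f(x_1)\}$ to be bounded. The latter condition guarantees that an accumulation point exists, but plays no part in the proof.

We need one estimate of the predicted decrease.

**Lemma 3.4.** *Under Assumptions 3.1 and 3.2, if $\bar x\in M$ is not critical, there are $\rho,\kappa>0$ such that*

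$$p_k\ge\kappa\delta_k\quad\text{whenever }x_k\in B(\bar x,\rho). \tag{3.3}$$

*Proof.* Fix $0<\nu<\min\{1,\delta_*\}$ and $0<\theta<\psi(\bar x,\nu)$. By (e), there is $\rho>0$ such that $\psi(\cdot,\nu)>\theta$ on $B(\bar x,\rho)$. For $x_k$ in this ball, choose $v\in T_{x_k}M$ with $\|v\|\le1$ and $\Phi(x_k,v)<-\theta$.

Put $\lambda=\min\{1,\,1/\delta_0,\,\theta/(C\delta_0)\}$ and $t=\lambda\delta_k$. Then $t\le\delta_k$, $t\le1$ and $Ct\le\theta$. Taking $d=tv$ in (3.1) and using (b) gives

$$p_k\ge c_0\left(t\theta-\tfrac12Ct^2\right)\ge\tfrac12c_0\theta\lambda\,\delta_k. \qquad\square$$

*Proof of Theorem 3.3.* If $x_k$ is not critical, the lemma with $\bar x=x_k$ gives $p_k>0$, so the algorithm does not stop there.

Now suppose that an infinite sequence of iterates has a noncritical accumulation point $\bar x$. Take $\rho,\kappa$ from the lemma and set $a=c_2\kappa$. Then

$$f(x_k)-f(x_{k+1})\ge a\delta_k\quad\text{if step $k$ is accepted and }x_k\in B(\bar x,\rho). \tag{3.4}$$

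*Step 1: $x_k\to\bar x$.* Define

$$h=\min\{\operatorname{dist}(\cdot,\bar x),\rho\},\qquad F=f+ah.$$

We claim that $F(x_{k+1})\le F(x_k)$ for every $k$. A rejected step changes nothing. Outside $B(\bar x,\rho)$ the function $h$ is at its maximum, so a step from there increases neither $f$ nor $h$. An accepted step from inside the ball increases $h$ by at most $\delta_k$, by (2.1), and decreases $f$ by at least $a\delta_k$, by (3.4). This proves the claim.

The sequences $f(x_k)$ and $F(x_k)$ are monotone. By continuity, both tend to $f(\bar x)=F(\bar x)$ along a subsequence, and therefore along the whole sequence. Subtracting gives $h(x_k)\to0$, that is, $x_k\to\bar x$.

*Step 2: $\delta_k\to0$.* For large $k$ we have $x_k\in B(\bar x,\rho)$, and so

$$\delta_{k+1}\le c_3\delta_k+\frac{c_4}{a}\,[f(x_k)-f(x_{k+1})].$$

Indeed, the first term covers a rejected step, and the second covers an accepted one by (3.2) and (3.4). The bracket tends to zero, so $\limsup\delta_k\le c_3\limsup\delta_k$. Since $\delta_k\le\delta_0$ and $c_3<1$, we get $\delta_k\to0$.

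*Step 3: the contradiction.* Apply (d) to the compact set $\{\bar x,x_1,x_2,\dots\}$. As $\|\bar d_k\|\le\delta_k\to0$, it gives

$$(1-r_k)\,p_k=f(\exp_{x_k}(\bar d_k))-Q_k(\bar d_k)\le o(\delta_k)+\tfrac12C\delta_k^2.$$

Together with (3.3), this yields $\liminf r_k\ge1>c_2$. Thus all sufficiently late steps are accepted. By (3.2) the positive numbers $\delta_k$ are then eventually nondecreasing, which contradicts Step 2. $\square$

## 4. MODEL FUNCTIONS AND PARAMETERS

The examples in this section show that the formulation above has not weakened the theorem. Neither the uniformity in (d) nor the restriction $c_3<1\le c_4$ can be dropped.

### 4.1. The Clarke derivative as a model

Condition (d) enters only in Step 3. Even without it, a noncritical accumulation point must be the limit of the whole sequence, and the radii must tend to zero. This can actually happen when the remainder estimate holds only pointwise. The following is a version of the example in [5, Section 2.2]; a two-dimensional one appears in [3].

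**Example 4.1.** On $M=\mathbb R$ let

$$f(x)=\max\{-x,\,-x/5,\,x-6/5\}.$$

Let $\Phi$ be the directional derivative of $f$, which equals its Clarke derivative because $f$ is convex. The sublevel sets are bounded, and (a)–(c) hold. The quotient $\psi(x,\delta)/\delta$ equals $1/5$ on $[0,1)$, equals $0$ at $x=1$, and equals $1$ elsewhere, so (e) holds. At each fixed $x$, the remainder in (d) vanishes for small $d$.

Take $B_k=0$, $c_0=1$, $c_1=3/4$, $c_2=2/3$, $c_3=1/4$, $c_4=2$ and $\delta_0=3$. If $(x_k,\delta_k)=(-s,2s)$ with $0<s\le1$, then $r_k=3/5$ and the step is rejected. The next step has length $s/2$ and ratio $1$, so $(x_{k+2},\delta_{k+2})=(-s/2,s)$. Starting from $(-1,2)$, the iterates therefore converge to the noncritical point $0$.

In particular, [10, Theorem 4.3], which asserts convergence with the Clarke derivative for every locally Lipschitz function, does not hold as stated in that report. The main theorem of [10] is unaffected, since it assumes uniformity.

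### 4.2. The radius parameters

Let $M=\mathbb R$, $f(x)=x^2$, $\Phi(x,d)=2xd$, $B_k=0$, $c_0=1$ and $x_1=1$. Both assumptions hold, and $0$ is the only critical point. While $x_k>0$, we have $\bar d_k=-\delta_k$ and $r_k=1-\delta_k/(2x_k)$.

If $c_3\ge1$ and $\delta_1=2$, every step is rejected and $x_k=1$ for all $k$.

If $c_4<1$ and $\delta_1<\min\{1-c_1,(1-c_4)/2\}$, induction gives

$$\delta_k=c_4^{k-1}\delta_1,\qquad x_k\ge1-\frac{\delta_1}{1-c_4}>\frac12,\qquad r_k>c_1.$$

In both cases the iterates converge to a noncritical point.

## 5. CONCLUSIONS

Under Assumptions 3.1 and 3.2, the convergence theorem of [10] follows from one estimate of the predicted decrease and the monotonicity of $f+a\min\{\operatorname{dist}(\cdot,\bar x),\rho\}$. The truncation makes this monotonicity hold at every iteration, so there is no need to track when the iterates enter or leave a neighborhood of $\bar x$.
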